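# The best attainable phase boundary of downside risk optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a downside risk measure is estimated from $T$ observations and minimized over $N$ assets, the optimum ceases to exist above a critical value of $N/T$. This value is known to be larger for a Gaussian fit than for the historical estimator. We ask how large it can be made by *any* estimator that is consistent on a prescribed family of return distributions, and we answer the question for a Gaussian market. The estimator need only be a positively homogeneous function of the portfolio's return series. It may be non-convex, discontinuous, or designed to detect overfitting. Without distributional assumptions the historical estimator cannot be improved upon, either for Expected Shortfall or for Value-at-Risk. Under normality the Gaussian fit cannot be improved upon, and its whole advantage comes from one inequality excluding thin loss tails. For Expected Shortfall, unimodality gains nothing, while symmetry gains a computable part of the difference. The proofs rest on the following fact: whenever noise can reproduce the histogram of a regular distribution, $o(T)$ further assets allow it to reproduce an exactly independent sample from that distribution.

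*Keywords:* Portfolio Optimization, Expected Shortfall, Value-at-Risk, Phase Transitions, Projection Pursuit

## 1. Introduction

The risk of a portfolio has to be estimated before it can be minimized, and for downside risk measures the estimated problem may have no solution. Kondor, Pafka and Nagy [1] observed that historical Expected Shortfall (ES) is unbounded from below on some samples. For large portfolios this happens above a critical ratio of the number of assets to the sample size, which was computed by the replica method in [2].

Varga-Haszonits and Kondor [3] replaced the historical estimator by a Gaussian fit. The transition survived, but it moved to a larger ratio. They attributed the improvement to the information contained in the assumption of normality.

A comparison of two particular estimators cannot settle this point, because the historical estimator might simply use the data badly. One could instead fit the tail, resample, split the sample, or reject return series that fail a test of randomness. We therefore ask:

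> *Among all estimators that are consistent on a given family of return distributions, what is the best possible phase boundary?*

We obtain a general formula and evaluate it for several families. Both curves compared in [3] turn out to be optimal for their respective assumptions, so the gap between them is exactly the value of knowing that returns are Gaussian.

The difficulty is that consistency constrains an estimator only on independent samples, and the return series of an optimized portfolio is not such a sample. The theory of projection pursuit [4, 5, 6] studies which *histograms* can be produced by combining noise assets. An estimator, however, can inspect much more than a histogram. We show that further inspection is useless, because an approximately correct histogram can be turned into an exactly independent sample at negligible cost.

As in [3], the market is Gaussian with zero means, and only the budget constraint is imposed. The estimator sees the return series of the portfolio being evaluated, as in the usual theory of risk estimators [7, 8]. Procedures that penalize the weights, or shrink the estimated means across assets, lie outside this class. We study feasibility only, not the size of the estimation error.

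Section 2 fixes the notation and recalls the known boundaries. Section 3 constructs the exact imitation. Section 4 contains the main results: the general formula in 4.1, a method of evaluating it in 4.2, the optimal estimators in 4.3 and 4.4, numerical values in 4.5, and historical Value-at-Risk (VaR) in 4.6. Section 5 is a summary.

## 2. The historical and the parametric phase boundary

Let $X$ be the $T\times N$ matrix of returns. Its rows are independent and centred Gaussian, with a positive definite covariance matrix. Let $g_0,g_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^T$, and put $L_n=\operatorname{span}(g_1,\dots,g_n)$.

The minimum variance portfolio is uncorrelated with every portfolio of zero total weight. Hence, up to a positive factor, the return series $Xw$ with $\sum_iw_i=1$ form a copy of the affine space $g_0+L_{N-1}$. Its linear span is a copy of $L_N$, and the covariance matrix plays no further role.

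We identify a law $\nu$ of finite variance with its left-continuous quantile function $Q_\nu\in L^2(0,1)$. The scalar product and norm of $L^2(0,1)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, so $\|Q_\mu-Q_\nu\|$ is the quadratic Wasserstein distance. For $y\in\mathbb R^T$, $|y|$ is the Euclidean norm and $y^\uparrow$ is the quantile function of the empirical law of the entries. We write $Z$ for a standard normal variable, $\Phi$ for its distribution function, and $\zeta=\Phi^{-1}$. The abbreviation "whp" means with probability tending to one as $T\to\infty$.

The risk measure $\rho$ will be one of the following.

- Value-at-Risk, $\rho(\nu)=-Q_\nu(1-\alpha)$, with $1/2<\alpha<1$.
- A *sublinear risk functional*, by which we mean a law-invariant, sublinear, Lipschitz functional on $L^2(0,1)$ with $\rho(Y+c)=\rho(Y)-c$, $\rho(Y)\ge-\mathbb EY$ and $\rho(\zeta)>0$. Examples are ES and the semivariance measure $\|(Y-\mathbb EY)_-\|-\mathbb EY$.

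In either case put $\phi=\rho(\zeta)$. The *historical* estimator is $\rho(y^\uparrow)$. The *parametric* estimator is $\phi\,\mathrm{sd}(y^\uparrow)-\bar y$, where $\bar y$ is the sample mean.

The earlier findings that concern us are these:

- The critical ratio of historical ES is below $1/2$ and approaches it rapidly as $\alpha\to1$ [1, 2].
- The critical ratio of the parametric estimator is $\phi^2/(1+\phi^2)$ [3].
- No coherent estimator has a critical ratio above $1/2$ [9].
- For any given convex estimator, the transition can be located rigorously by conic integral geometry [10].

Optimality results for ES estimation, such as [11], concern accuracy for a fixed position. We know of no earlier bound on the phase boundary that follows from consistency alone.

## 3. The imitation of independent samples by Gaussian noise

Call a law $\nu$ *regular* if it has finite variance and a positive density of bounded variation. Let $V(\nu)$ be the total variation of that density. For any $\nu$ of finite variance, the convolution $\nu_s=\nu*\mathcal N(0,s^2)$ is regular and $V(\nu_s)\le1/s$.

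For $\nu$ of finite variance and $Y\sim\nu^{\otimes T}$, define

$$D_{n,T}(\nu)=\inf_{y\in L_n}\|y^\uparrow-Q_\nu\|,\qquad \Delta_{n,T}(\nu)=(\mathbb ED_{n,T}^2)^{1/2},\qquad e_T(\nu)=(\mathbb E\|Y^\uparrow-Q_\nu\|^2)^{1/2}.$$

Thus $\Delta_{n,T}$ measures how well $n$ noise assets reproduce the histogram of $\nu$. The sampling error $e_T(\nu)$ tends to zero.

**Theorem 1.** *Let $\nu$ be regular, $V=V(\nu)$ and $\varepsilon=\Delta_{n,T}(\nu)+e_T(\nu)$. One can construct, jointly with the vectors $g_i$, a vector $Y$ with law exactly $\nu^{\otimes T}$ and a random integer $K\ge0$ such that $Y\in L_{n+K}$ almost surely and*

$$\mathbb EK\le 8T(V\varepsilon)^{2/3}+3\log_2T+6. \tag{1}$$

The construction alternates two operations. A few fresh assets produce any desired displacement, at the price of added Gaussian noise. The Metropolis rule [12] then absorbs most of that noise into the sample without changing its law. Choosing coefficients adaptively so as to preserve an exact law is an idea also found in online discrepancy theory [13].

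**Lemma 1.** *Let $b\in\mathbb R^T$ and $\sigma>0$, and let $h_1,h_2,\dots$ be independent standard Gaussian vectors. Using auxiliary randomness, one can construct a stopping time $K$ and a standard Gaussian vector $\xi$ such that*

$$b+\sigma\xi\in\operatorname{span}(h_1,\dots,h_K),\qquad \mathbb EK\le3+|b|^2/\sigma^2 .$$

*Proof.* Rotate so that $b$ points along the first axis. Draw $\xi_1\sim\mathcal N(0,1)$ and put $c=|b|+\sigma\xi_1$. Let $S_m=\sum_{i\le m}h_{i1}^2$, and let $K$ be the first $m\ge2$ with $\sigma^2S_m\ge c^2$.

There is then a $u\in\mathbb R^K$ with $|u|=\sigma$ and $\sum_iu_ih_{i1}=c$. Choose it as a function of $\xi_1$ and the first coordinates $h_{i1}$. Conditionally on these, the other coordinates of $\sum_iu_ih_i$ are independent $\mathcal N(0,\sigma^2)$ variables. This defines $\xi$.

The sums $S_2,S_4,\dots$ are the points of a Poisson process of rate $1/2$. With $x=c^2/\sigma^2$ we therefore have

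$$\mathbb E[K\mid c]=2+\sum_{m\ge2}\mathbb P(S_m<x)\le2+2\sum_{j\ge1}\mathbb P(S_{2j}<x)=2+x .$$

Finally, $\mathbb Ex=1+|b|^2/\sigma^2$. ∎

*Proof of Theorem 1.* Draw $Y'\sim\nu^{\otimes T}$ independently of the $g_i$. Choose uniformly one of the permutations of $Y'$ closest to $L_n$, and call the result $Y^0$. The law of $L_n$ is invariant under permutations of coordinates, so $Y^0$ is exchangeable. It has the same order statistics as $Y'$, and hence $Y^0\sim\nu^{\otimes T}$. Its projection $y$ onto $L_n$ satisfies

$$\mathbb E|y-Y^0|^2\le T\varepsilon^2. \tag{2}$$

Put $s_j=2^{-j}s_0$, with $s_0$ to be chosen. Each application of Lemma 1 below is conditional on the past and uses the next unused vectors $g_i$. These are independent of the past, because the lemma uses a stopping time.

First apply the lemma with $b=Y^0-y$ and $\sigma=s_0$. At an expected cost of at most $3+T\varepsilon^2/s_0^2$ vectors, the span now contains $Y^0+s_0\xi^0$, where $\xi^0$ is standard Gaussian and independent of $Y^0$.

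Suppose that the span contains $Y^j+s_j\xi^j$, where $Y^j\sim\nu^{\otimes T}$ and $\xi^j$ is an independent standard Gaussian vector. Let $f$ be the density of $\nu$. Independently in each coordinate, set $Y^{j+1}_t=Y^j_t+s_j\xi^j_t$ with probability

$$\min\{1,\ f(Y^j_t+s_j\xi^j_t)/f(Y^j_t)\},$$

and set $Y^{j+1}_t=Y^j_t$ otherwise. By detailed balance, $Y^{j+1}\sim\nu^{\otimes T}$. Given $\xi^j_t$, the probability of rejection is

$$\tfrac12\int|f(x)-f(x+s_j\xi_t^j)|\,dx\le\tfrac12Vs_j|\xi^j_t|. \tag{3}$$

The vector $b=Y^{j+1}-Y^j-s_j\xi^j$ vanishes at the accepted coordinates, so

$$\mathbb E|b|^2\le\tfrac12TVs_j^3\,\mathbb E|Z|^3\le0.8\,TVs_j^3 .$$

Apply Lemma 1 to this $b$, with $\sigma=s_{j+1}$. It puts $Y^{j+1}+s_{j+1}\xi^{j+1}$ in the span at an expected cost of at most $3+3.2\,TVs_j$.

After $J=\lceil\log_2T\rceil$ such rounds, make one last Metropolis step and put $Y=Y^{J+1}$. If no coordinate is rejected, then $Y=Y^J+s_J\xi^J$ is already in the span. By (3), a rejection has probability at most $0.4\,TVs_J\le0.4\,Vs_0$. In that event use $T$ more vectors, which span $\mathbb R^T$ almost surely. Altogether,

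$$\mathbb EK\le3(J+1)+T\varepsilon^2/s_0^2+6.8\,TVs_0 .$$

Taking $s_0=(\varepsilon^2/V)^{1/3}$ gives (1). ∎

The derivation of (2) did not use regularity. Adding $sg_{n+1}$ to both $y$ and $Y^0$ therefore gives, for every $\nu$ of finite variance,

$$\Delta_{n+1,T}(\nu_s)\le\Delta_{n,T}(\nu)+e_T(\nu)+e_T(\nu_s). \tag{4}$$

## 4. The stability of optimization under an arbitrary estimator

### 4.1. The characterization of the best boundary

An *estimator* $R$ is a sequence of Borel maps $R_T:\mathbb R^T\to\mathbb R$ satisfying $R_T(cy)=cR_T(y)$ for $c>0$. A sample is *feasible* if $R_T$ is bounded below on $g_0+L_{N-1}$. (This event is measurable in the completed probability space.) Increasing $N$ can only destroy feasibility. Define

$$r_c(R)=\sup\{r<1:\ \text{the sample with }N=\lfloor rT\rfloor\text{ is feasible whp}\}.$$

A *model* $\mathcal P$ is any set of regular laws. The estimator is *consistent on* $\mathcal P$ if, for each $\nu\in\mathcal P$ and $Y\sim\nu^{\otimes T}$, we have $R_T(Y)\to\rho(\nu)$ in probability. No rate or uniformity is required. The historical estimator is consistent on every model. Our object is

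$$r^*(\mathcal P)=\sup\{r_c(R):R\text{ is consistent on }\mathcal P\}.$$

Theorem 1 leads to a bound valid at every sample size.

**Proposition 1.** *For every estimator, every regular $\nu$ and every $n<N-1$, with $V$ and $\varepsilon$ as in Theorem 1,*

$$\mathbb P(\text{unfeasible})\ge\nu^{\otimes T}(R_T<0)-\frac{8T(V\varepsilon)^{2/3}+3\log_2T+6}{N-1-n}. \tag{5}$$

*Proof.* Take $Y$ from Theorem 1, independently of $g_0$. By Markov's inequality, the last term of (5) bounds $\mathbb P(Y\notin L_{N-1})$.

If $Y\in L_{N-1}$, then $g_0+Y/\delta$ is an admissible return series for every $\delta>0$, and its estimated risk is $R_T(Y+\delta g_0)/\delta$. For $c,M>0$ and $\delta<c/M$ it follows that

$$\mathbb P\Big(\inf_{g_0+L_{N-1}}R_T<-M\Big)\ge\mathbb P\big(R_T(Y+\delta g_0)<-c\big)-\mathbb P(Y\notin L_{N-1}).$$

Since $Y$ has a density, the law of $Y+\delta g_0$ tends to that of $Y$ in total variation as $\delta\to0$. Let $\delta\to0$, then $M\to\infty$, and then $c\to0$. ∎

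Now define the ratio at which noise begins to reproduce the histogram of $\nu$:

$$r(\nu)=\inf\{r\le1:\ \liminf_{T\to\infty}\Delta_{\lfloor rT\rfloor,T}(\nu)=0\}.$$

**Theorem 2.** *For every model, with the convention $\inf\emptyset=1$,*

$$r^*(\mathcal P)=\inf\{r(\nu):\ \nu\in\mathcal P,\ \rho(\nu)<0\}. \tag{6}$$

*Proof.* Let $B=\{\nu\in\mathcal P:\rho(\nu)<0\}$. If $\nu\in B$ and $R$ is consistent, then $\nu^{\otimes T}(R_T<0)\to1$. For $r>r(\nu)$, inequality (5) shows that the probability of unfeasibility tends to one along a subsequence. Hence $r_c(R)\le r(\nu)$.

Conversely, fix $r$ below the infimum in (6) and put $N=\lfloor rT\rfloor$. Realize $L_N$ as a fixed subspace rotated by a Haar distributed $U\in SO(T)$. The infimum defining $D_{N,T}(\nu)$ may be restricted to $\|y^\uparrow\|\le2\|Q_\nu\|$. So $D_{N,T}(\nu)$ is a $2\|Q_\nu\|$-Lipschitz function of $U$ in the Hilbert–Schmidt norm. Such a function has variance $O(1/T)$ [14, Chapter 5]. For each $\nu\in B$ there is consequently a $c_\nu>0$ with $D_{N,T}(\nu)>c_\nu$ whp.

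Since $L^2(0,1)$ is separable, countably many of the open balls with centre $Q_\nu$ and radius $c_\nu$ cover $B$. Call them $B_1,B_2,\dots$, and put

$$C_T=\{y:\ cy^\uparrow\in B_1\cup\dots\cup B_{m_T}\text{ for some }c>0\}.$$

If $m_T\to\infty$ slowly enough, $L_N$ misses this cone whp. Define $R_T(y)=\rho(y^\uparrow)$ on $C_T$, and $R_T(y)=\max\{\rho(y^\uparrow),0\}$ elsewhere.

A sample from a law in $B$ belongs to $C_T$ whp. For the other laws of $\mathcal P$, both expressions converge to the true risk. Thus $R$ is consistent. It is whp nonnegative on $L_N$, so $r_c(R)\ge r$. ∎

The estimator used in this proof is not a practical one. For the models below, the optimum is attained by simple estimators.

### 4.2. The geometric approach

We need the value of $r(\nu)$ for a few least favourable laws. The tools in this subsection are standard in conic geometry [10], and the first lemma is a scale-free form of a bound in [5].

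We use Gordon's escape theorem [15]. Let $A$ be a closed subset of the unit sphere of $\mathbb R^T$, let $\omega=\mathbb E\max_{y\in A}g_0\cdot y$, and let $\ell_k$ be the mean length of a standard Gaussian vector in $\mathbb R^k$. If $\omega<\ell_k$, then a uniformly random subspace of codimension $k$ meets $A$ with probability at most $3.5\exp[-(\ell_k-\omega)^2/18]$.

**Lemma 2.** *If $n/T\to r\in(0,1)$ and $\eta>0$, then whp*

$$\langle\zeta,y^\uparrow\rangle\ge(\sqrt{1-r}-\eta)\|y^\uparrow\|\quad\text{for all }y\in L_n .$$

*Proof.* Let $A$ be the closure of the set of unit vectors violating the inequality. The rearrangement inequality gives $g_0\cdot y\le T\langle g_0^\uparrow,y^\uparrow\rangle$, so

$$\omega\le\sqrt T\,\big(\sqrt{1-r}-\eta+\mathbb E\|g_0^\uparrow-\zeta\|\big).$$

The last expectation tends to zero, and $\ell_{T-n}\sim\sqrt{(1-r)T}$. ∎

Call a decomposition $\zeta=\psi+\chi$ a *splitting* if $\psi$ and $\chi$ are nondecreasing, $\langle\psi,\chi\rangle=0$ and $\int\psi>0$. We also write $\psi$ for the law with this quantile function.

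**Lemma 3.** *For a splitting put $r_0=\|\chi\|^2$, and let $n/T\to r\in(0,1)$.*

*(a) If $r<r_0$, then whp $\langle\chi,y^\uparrow\rangle>0$ for all nonzero $y\in L_n$.*

*(b) If $r>r_0$, then $\Delta_{n,T}(\psi)\to0$.*

*Proof.* Part (a) follows from Lemma 2, because $\langle\psi,y^\uparrow\rangle\le\sqrt{1-r_0}\,\|y^\uparrow\|$.

For (b), let $p\in\mathbb R^T$ consist of the averages of $\psi$ over $T$ equal cells of $(0,1)$. Let $\Pi$ be the convex hull of all permutations of $p$.

Suppose that $L_n$ misses $\Pi$. Then some $q\in L_n^\perp$ has negative scalar product with every permutation of $p$, which means $\langle\psi,q^\uparrow\rangle<0$. Hence $\langle\zeta,q^\uparrow\rangle<\sqrt{r_0}\,\|q^\uparrow\|$. Lemma 2, applied to the uniformly random subspace $L_n^\perp$, excludes this whp.

So whp there is a $y\in L_n\cap\Pi$. It satisfies $\|y^\uparrow\|\ge\bar y=\int\psi>0$. The map $y\mapsto\langle\chi,y^\uparrow\rangle$ is convex and permutation invariant, so $\langle\chi,y^\uparrow\rangle\le\langle\chi,p^\uparrow\rangle\to0$. Lemma 2 now gives

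$$\langle\psi,y^\uparrow\rangle\ge(\sqrt{1-r}-o(1))\|y^\uparrow\| .$$

Taking the best positive multiple of $y$, we find $D_{n,T}(\psi)^2\le r-r_0+o(1)$ whp. But $D_{n,T}$ is bounded by $\|\psi\|$ and nonincreasing in $n$. We may therefore use ratios arbitrarily close to $r_0$ in this estimate, which proves (b). ∎

Lemma 3(b), together with (4) and (5), gives the criterion that we shall use.

**Corollary 1.** *Let $\zeta=\psi+\chi$ be a splitting. Suppose that, for some $s>0$, $R_T<0$ whp on independent samples from $\psi*\mathcal N(0,s^2)$. Then for every $r>\|\chi\|^2$ the optimization of $R$ is unfeasible whp.*

### 4.3. Unrestricted, symmetric and Gaussian models

For a sublinear risk functional $\tau$, put

$$d(\tau)=\min\{\|\zeta-Y\|^2:\ \tau(Y)\le0\}.$$

For sublinear $\rho$, also define the symmetrized functional

$$\rho^{\rm sym}(Y)=\tfrac12[\rho(Y)+\rho(-Y)]-\mathbb EY .$$

It is again a sublinear risk functional, and it agrees with $\rho$ on every law that is symmetric about its mean.

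**Theorem 3.**

*(i) Let $\rho$ be sublinear. On the model of all regular laws, $r^*=d(\rho)$, and the historical estimator attains it. For ES with $\alpha\ge1/2$, the same is true on the smaller model of unimodal regular laws.*

*(ii) Let $\rho$ be sublinear. On the regular laws symmetric about their means, $r^*=d(\rho^{\rm sym})$, and $\rho^{\rm sym}(y^\uparrow)$ attains it.*

*(iii) Let $\rho$ be sublinear or VaR. Suppose that $\mathcal P$ contains all nondegenerate Gaussian laws, and that all its members satisfy*

$$\rho(\nu)\ge\phi\,\mathrm{sd}(\nu)-\mathrm{mean}(\nu). \tag{7}$$

*Then $r^*=\phi^2/(1+\phi^2)$. The maximum of the historical and parametric estimators attains it. On the Gaussian model, so does the parametric estimator itself.*

*In each case, for $r>r^*$ the optimization of every consistent estimator is unfeasible whp.*

*Proof.* Take $\tau=\rho$ in (i) and $\tau=\rho^{\rm sym}$ in (ii). The estimator $\tau(y^\uparrow)$ is consistent on the relevant model.

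The projection of $\zeta$ onto the convex cone $\{\tau\le0\}$ has norm $\sqrt{1-d(\tau)}$. Every $Y$ in this cone thus satisfies $\langle\zeta,Y\rangle\le\sqrt{1-d(\tau)}\,\|Y\|$. For $r<d(\tau)$, Lemma 2 shows that whp $\tau(y^\uparrow)>0$ on $L_N\setminus\{0\}$. The optimization is then feasible, and its minimum is attained.

For the converse, let $\eta>0$ and let $\psi_\eta$ be the projection of $\zeta$ onto the closed convex cone

$$\mathcal C_\eta=\{Y:\tau(Y)+\eta\,\mathrm{sd}(Y)\le0\}.$$

Then $\chi_\eta=\zeta-\psi_\eta$ is the projection onto the polar cone, and is orthogonal to $\psi_\eta$. Both cones are invariant under rearrangement, and an increasing rearrangement cannot increase the distance to $\zeta$. By uniqueness of the projections, $\psi_\eta$ and $\chi_\eta$ are nondecreasing.

The cone contains $\zeta+c$ for large $c$, so $\langle\zeta,\psi_\eta\rangle=\|\psi_\eta\|^2>0$. In particular $\psi_\eta$ is not constant, and

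$$-\textstyle\int\psi_\eta\le\tau(\psi_\eta)\le-\eta\,\mathrm{sd}(\psi_\eta)<0 .$$

We have obtained a splitting. Moreover $\|\chi_\eta\|^2\to d(\tau)$ as $\eta\to0$, because $\psi_0+\eta\,\mathrm{sd}(\psi_0)\in\mathcal C_\eta\subset\mathcal C_0$.

For small $s$, the law $\psi_\eta*\mathcal N(0,s^2)$ is regular and has $\tau<0$. Corollary 1 proves the first assertion of (i).

In case (ii), the linear isometry $Y(u)\mapsto2\mathbb EY-Y(1-u)$ fixes $\zeta$ and preserves $\mathcal C_\eta$. It therefore fixes $\psi_\eta$. Thus $\psi_\eta$ and its Gaussian convolutions are symmetric, and Corollary 1 proves (ii).

For (iii), use the splittings

$$\psi=\frac{\zeta+\theta}{1+\theta^2},\qquad\chi=\frac{\theta(\theta\zeta-1)}{1+\theta^2},\qquad\|\chi\|^2=\frac{\theta^2}{1+\theta^2}.$$

If $\theta>\phi$ and $s$ is small, $\psi*\mathcal N(0,s^2)$ is Gaussian with negative risk. Corollary 1 gives the upper bound on letting $\theta\downarrow\phi$.

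The parametric estimate is at least $\phi\langle\zeta,y^\uparrow\rangle-\bar y$, which is a positive multiple of $\langle\chi,y^\uparrow\rangle$ for $\theta=\phi$. By Lemma 3(a), every estimator at least as large as the parametric one is feasible whp for $r<\phi^2/(1+\phi^2)$. By (7), the maximum of the historical and parametric estimators is consistent on $\mathcal P$.

It remains to treat unimodal laws for ES. Put

$$\Psi(a)=\mathbb E(a-Z)_+=a\Phi(a)+\Phi'(a).$$

By [16], $\mathrm{ES}_\alpha(Y)=\min_a\{-a+\mathbb E(a-Y)_+/(1-\alpha)\}$. For some Lagrange multiplier $\lambda>0$, the projection of $\zeta$ onto $\{\mathrm{ES}_\alpha\le0\}$ therefore minimizes

$$\tfrac12\|Y-\zeta\|^2+\lambda\,[\mathbb E(a-Y)_+-(1-\alpha)a]$$

jointly over $Y$ and $a$. Pointwise minimization gives

$$\psi=\zeta+\min\{(a-\zeta)_+,\lambda\}.$$

With $b=a-\lambda$, stationarity in $a$ and the active constraint read

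$$\Psi(a)-\Psi(b)=(1-\alpha)(a-b),\qquad\Psi(b)=(1-\alpha)a. \tag{8}$$

Gaussian integration by parts then yields

$$d(\mathrm{ES}_\alpha)=\langle\zeta,\zeta-\psi\rangle=\Phi(a)-\Phi(b). \tag{9}$$

Equations (8) imply $a>0$ and $\Phi(b)<1-\alpha\le1/2$. So the law $\psi$ has an increasing density below $a$, an atom at $a$, and a decreasing density above $a$. It is unimodal, and Gaussian convolution preserves unimodality [17].

Perform this construction at a level $\alpha'>\alpha$. The resulting $\psi$ belongs to a splitting. Since it is unbounded below, $\mathrm{ES}_\alpha(\psi)<\mathrm{ES}_{\alpha'}(\psi)=0$. Corollary 1 bounds $r^*$ by $d(\mathrm{ES}_{\alpha'})$. This tends to $d(\mathrm{ES}_\alpha)$ as $\alpha'\downarrow\alpha$, because the projection at level $\alpha$ needs only a vanishing constant shift to satisfy the constraint at level $\alpha'$. ∎

Part (iii) identifies the information supplied by the Gaussian assumption. All that is used is inequality (7), which excludes loss tails that are too thin relative to the standard deviation. Heavier tails can be admitted, and estimated consistently, without moving the boundary.

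### 4.4. Monotone estimators

An estimator is *monotone* if raising any observed return never raises the estimated risk. The parametric estimator is not monotone. We now determine the cost of insisting on this property.

The function $\Psi(a)/\Phi(a)=\mathbb E[a-Z\mid Z<a]$ increases strictly from $0$ to $\infty$. Hence there is a unique $a$ for which

$$\theta(a):=\Phi(a)/\Psi(a)=\phi .$$

It is positive precisely when $\phi<\sqrt{\pi/2}$.

**Theorem 4.** *Among monotone estimators consistent on the Gaussian model, the largest critical ratio is*

$$r^*_{\rm mon}=\begin{cases}\phi\,\Phi(a)/(\phi+a),&\phi<\sqrt{\pi/2},\\[2pt] 1/2,&\phi\ge\sqrt{\pi/2}.\end{cases}$$

*It is attained by the coherent estimator $R^a(y)=-\langle(a-\zeta)_+,y^\uparrow\rangle/\Psi(a)$.*

*Proof.* The weight $(a-\zeta)_+/\Psi(a)$ is nonnegative and nonincreasing, with integral one. So $R^a$ is a spectral risk measure and is coherent [18]. Since $\mathbb E[Z(a-Z)_+]=-\Phi(a)$, it is consistent on Gaussian laws.

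For $t\ge0$ put

$$M(t)=\mathbb E(t-Z)_+^2=\Phi(t)+t\Psi(t),\qquad\lambda_t=\Phi(t)/M(t)\le1 .$$

Then $\chi_t=-\lambda_t(t-\zeta)_+$ and $\psi_t=\zeta-\chi_t$ form a splitting, and

$$\|\chi_t\|^2=\frac{\Phi(t)^2}{M(t)}=\frac{\theta(t)\Phi(t)}{\theta(t)+t}.$$

If $a\ge0$, then $R^a(y)$ is a positive multiple of $\langle\chi_a,y^\uparrow\rangle$, and Lemma 3(a) gives the lower bound. If $a<0$, the weight of $R^a$ minus that of $R^0$ has integral zero and changes sign once, from positive to negative. Thus $R^a\ge R^0$, which gives the lower bound $1/2$.

For the upper bound, suppose that a splitting satisfies $\psi\ge c(\zeta+\theta)$ with $c>0$ and $\theta>\phi$. For small $s$, a sample from $\psi*\mathcal N(0,s^2)$ dominates, entry by entry, a Gaussian sample with negative risk. A monotone consistent estimator is whp negative on it, so Corollary 1 applies.

If $a>0$, take $0<t<a$. Then $\psi_t\ge(1-\lambda_t)(\zeta+\theta(t))$ and $\theta(t)>\phi$. Let $t\uparrow a$.

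If $a\le0$, take $t>0$ and put $m=\max(\zeta,t)$ and $\psi=c\,m$, where $c=\langle\zeta,m\rangle/\|m\|^2$. Since $\langle m-\zeta,m\rangle=t\Psi(t)>0$, we have $0<c<1$, and this defines a splitting. For every $\theta>0$ we have $m\ge t(\zeta+\theta)/(t+\theta)$. Finally, $\|\zeta-\psi\|^2\to1/2$ as $t\downarrow0$. ∎

This sharpens the bound $1/2$ of [9] and dispenses with convexity. The case $\phi\ge\sqrt{\pi/2}$ includes ES with $\alpha\ge0.75$ and VaR with $\alpha\ge0.9$.

### 4.5. Numerical values

The boundaries reduce to scalar equations. For symmetric ES, the minimization leading to (8) is carried out on the lower half of the law. It gives $2[\Phi(a)-\Phi(b)]$ whenever $b<a<0$ solve the first equation of (8) together with

$$\Psi(b)=(1-\alpha)\,[a+2(1-\alpha)(a-b)].$$

At $\alpha=0.975$ the solution is $a\approx-0.436$, $b\approx-9.16$.

For the semivariance measure, the Lagrange conditions give

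$$d(\rho)=\max_a\frac{\Phi(a)^2}{2M(a)-\Psi(a)^2}.$$

Every symmetric law satisfies (7) with equality for this measure, so symmetry alone yields the full parametric value $1/3$ found in [3].

The table contains evaluations of these formulas. No simulation is involved.

| Model and restriction | ES, $\alpha=0.975$ | Semivariance |
|---|---|---|
| All regular laws | 0.500 | 0.304 |
| Gaussian laws, monotone estimator | 1/2 | 0.329 |
| Symmetric laws | 0.663 | 1/3 |
| Gaussian laws | 0.845 | 1/3 |

### 4.6. A note on Value-at-Risk

Historical VaR is not convex, and we do not compute its critical ratio. Its optimality can nevertheless be proved.

**Theorem 5.** *For VaR on the model of all regular laws, $r^*$ equals the critical ratio of the historical estimator.*

*Proof.* The historical estimator is consistent, so only the upper bound needs proof. Let $r$ exceed its critical ratio, and fix $r<r'<r''<1$. Put $n=\lfloor rT\rfloor$ and $n'=\lfloor r'T\rfloor$. Along a subsequence, with probability bounded away from zero, $L_n$ contains a vector with more than $\alpha T$ positive entries.

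*Step 1: a positive margin.* Let $G=(g_1,\dots,g_{n'})$, and let $G_0$ consist of its first $n$ columns. Put $m=\lfloor(n'-n)/3\rfloor$, so that $m\ge\kappa T$ for a constant $\kappa>0$.

The smallest singular value of a standard Gaussian $k\times l$ matrix, $2\le k\le l$, satisfies [19, Proposition A.3]

$$\mathbb P(s_{\min}\le x)\le\big(ex\sqrt l/(l-k+1)\big)^{l-k+1}.$$

Take a union bound over the at most $2^T$ sets of rows. For a sufficiently small $c_1>0$, whp every submatrix formed by $n+m$ rows of $G_0$, or by $n+2m$ rows of $G$, has $s_{\min}\ge c_1\sqrt T$. Also, whp the operator norm of $G$ is at most $3\sqrt T$.

On these events, let $y=G_0v$, $|v|=1$, be positive on a set $S$ of more than $\alpha T$ indices. The set $S_0=\{t\in S:y_t<c_1\}$ has fewer than $n+m$ elements, by the singular value bound for $G_0$. The minimax theorem gives

$$\mu:=\max_{|w|\le1}\min_{t\in S}(Gw)_t=\min_\lambda|G^\top\lambda|,$$

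where $\lambda$ ranges over probability vectors supported on $S$. For the minimizer we have $\mu\ge\lambda\cdot y\ge c_1\lambda(S\setminus S_0)$.

Write $\lambda=\lambda'+\lambda''$, where $\lambda'$ retains the entries in $S_0$ and the $m$ largest other entries. Then $|\lambda''|\le\lambda(S\setminus S_0)/\sqrt m$, and $\sqrt T|\lambda'|\ge\lambda(S_0)$. Hence

$$\mu\ge c_1\sqrt T|\lambda'|-3\sqrt T|\lambda''|\ge c_1-\mu-\frac{3\mu}{c_1\sqrt\kappa}.$$

So $\mu\ge c$ for a constant $c>0$.

*Step 2: a limiting law.* The empirical law of the maximizing $Gw$ has second moment at most $9$ and mass at least $\alpha$ on $[c,\infty)$. The laws with these two properties form a weakly compact set. By compactness this set contains a law $\nu$ with the following property. For every weak neighbourhood of $\nu$, the probability that it contains the empirical law of some $Gw$, $|w|\le1$, has positive upper limit.

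Let $p$ be the vector of cell averages of $Q_\nu$, and fix $0<\eta<1/2$. For a set $I$ that omits exactly $\lfloor\eta T\rfloor$ rows, put

$$F_I=\min_{|w|\le1,\ \pi}|(Gw-\pi p)_I|,$$

where $\pi$ ranges over permutations. By Strassen's theorem [20] and Birkhoff's theorem, two vectors whose empirical laws are at Prokhorov distance less than $\eta$ can be matched within $\eta$ outside at most $\eta T$ indices. Along a subsequence, therefore, $\min_IF_I\le\eta\sqrt T$ with probability bounded away from zero.

The variables $F_I$ are identically distributed and are 1-Lipschitz functions of $G$. There are at most $e^{H(\eta)T}$ of them, where $H$ is the binary entropy. Gaussian concentration and a union bound give, along the same subsequence,

$$(\mathbb EF_I^2)^{1/2}\le\big(\eta+\sqrt{2H(\eta)}+o(1)\big)\sqrt T .$$

For a fixed $I$, the minimizers are independent of the omitted rows. Restoring those rows yields

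$$\liminf_T\Delta_{n',T}(\nu)\le\eta+\sqrt{2H(\eta)}+\sqrt\eta+\sup_{A}\|Q_\nu1_A\|,$$

where $A\subset(0,1)$ ranges over sets of measure at most $\eta$. Letting $\eta\to0$, we obtain $\liminf_T\Delta_{n',T}(\nu)=0$.

*Step 3: a regular law with negative VaR.* Put $\beta=\Phi(-c/s)$ and

$$\nu'=(1-\sqrt\beta)\,\nu_s+\sqrt\beta\,\mathcal N(1,s^2).$$

The mass of $\nu'$ on $(0,\infty)$ is at least $\alpha-\beta+\sqrt\beta\,(\Phi(1/s)-\alpha)$, which exceeds $\alpha$ for small $s$. Thus $\nu'$ is regular and has negative VaR. Furthermore,

$$V(\nu')\le1/s,\qquad\|Q_{\nu'}-Q_{\nu_s}\|\le4\beta^{1/4}.$$

By (4), $\liminf_T\Delta_{n'+1,T}(\nu')\le4\beta^{1/4}$. By (5), at ratio $r''$ every consistent estimator satisfies

$$\limsup_T\mathbb P(\text{unfeasible})\ge1-\frac{8\,(4\beta^{1/4}/s)^{2/3}}{r''-r'} .$$

The right-hand side tends to one as $s\to0$. Hence $r^*\le r''$, and $r''$ can be arbitrarily close to the historical critical ratio. ∎

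## 5. Summary

We have determined how far a change of estimator can move the feasibility transition of downside risk optimization. The limit is the ratio at which noise first reproduces a law that belongs to the assumed model and has negative risk. Beyond it, noise also reproduces an exactly independent sample from that law. No inspection of the return series can then distinguish the spurious opportunity from a real one.

The historical and parametric curves of [3] are consequently limits on all estimators consistent on the corresponding models. For ES at the 97.5% level, the minimal number of observations per asset is about 2 without assumptions, 1.51 under symmetry, and 1.18 under normality. Unimodality gives no reduction. At this confidence level, any reduction below 2 also requires giving up monotonicity, even if normality is known.

The full parametric gain is available under the one-sided condition (7), by taking the larger of the historical and parametric estimates. In the other direction, an estimator with a higher phase boundary than the historical one must be inconsistent on some regular law whose true risk is negative.
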